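\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Robo-advising: The Minimax Cost of Investing\\ for an Unknown Utility Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robo-advisor manages an investor's wealth up to a fixed date, in a known continuous-time market with finitely many regimes. It knows only that her utility of terminal wealth, which may depend on the regime, has relative risk aversion in a given compact interval of positive numbers. It learns by asking her to choose the current portfolio, and her choices reflect her risk aversion only on average. We show that the minimax loss of expected utility with $n$ solicitations is of exact order $(\log n)^2/n$. If each solicitation costs $\kappa$, the minimax regret is of exact order $\sqrt\kappa\,\log(1/\kappa)$ as $\kappa\to0$. Giving up a parametric form for the utility function therefore costs a logarithmic factor, and no adaptive schedule of solicitations removes this factor. The utility function itself is much harder to learn: at any fixed date before the horizon, the worst-case uniform error in log marginal utility is at least of order $1/(\log n)^2$.
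\end{abstract}

\section{Introduction}

Automated advisors promise to invest as their clients would if they had the time and made no mistakes. To keep this promise, an advisor has to find out how a client feels about risk, while making few demands on her attention.

Alsabah, Capponi, Ruiz Lacedelli and Stern (2019) propose to learn this from portfolio choices. Their robo-advisor can ask the investor to pick the portfolio herself. Asking is costly, and her choice is correct only on average. They show that polynomially many solicitations lead to near-optimal decisions, and they leave the analysis of regret open. Their robo-advisor starts with a good deal of knowledge, however. It knows the functional form of the investor's criterion, and lacks only one number for each market state.

Consider instead a client who saves for retirement and whose utility function is unknown. The portfolio she wants changes with her wealth and with the time remaining, so her past choices become stale even if her preferences never change. The robo-advisor sees a single wealth path, cannot return to an earlier date, and must invest while it learns. How often does it have to ask?

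We determine the answer up to constant factors. We keep three features of the framework above: an exogenous Markov state, costly solicitations, and mistakes that vanish on average. We work in continuous time with a fixed horizon, and let the investor maximize the expected utility of terminal wealth. Her utility may depend on the state. It is any increasing $C^2$ function whose relative risk aversion lies between two known positive constants. We prove the following.

\begin{enumerate}
\item With $n$ solicitations on average, the robo-advisor can keep the loss of expected utility below $C(\log n)^2/n$ for all such investors (Theorem~\ref{thm:upper}). It does not need to observe private changes in her circumstances.
\item Every policy loses at least $c(\log n)^2/n$ on some investor (Theorem~\ref{thm:lower}). This holds in every market of our model, for mistakes of any fixed positive size, and for investors whose relative risk aversion is nearly constant.
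\item At any fixed date before the horizon, log marginal utility cannot be estimated uniformly on an interval to better than $c/(\log n)^2$ in the worst case (Theorem~\ref{thm:recover}).
\end{enumerate}

The first two results give a minimax regret of order $\sqrt\kappa\log(1/\kappa)$ when a solicitation costs $\kappa$. For comparison, an advisor who knows that relative risk aversion is one constant obtains order $\sqrt\kappa$ by averaging. Knowledge of the functional form is thus worth little. The third result shows that the robo-advisor reaches this performance without an accurate estimate of the utility function.

The upper bound holds because dynamic optimization makes behavior much simpler than preferences. However rough the investor's risk aversion is, her optimal portfolio is an analytic function of time and wealth before the horizon. Since it also solves a parabolic system, it can be described locally to accuracy $1/n$ with $O(\log^2 n)$ bits. The lower bound holds because the robo-advisor must always extrapolate to the present. At a typical date, we construct a change of utility that moves today's optimal portfolio by order $(\log n)/\sqrt n$ and is almost invisible along the past wealth path.

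Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} gives the algorithm and the main results. Section~\ref{sec:end} discusses limitations and open questions. All proofs are in the Appendix.

\section{Literature Review}\label{sec:lit}

The closest work is Alsabah et al.\ (2019), from which we take the form of the interaction and the model of mistakes. Their criterion is a sum of one-period mean-risk rewards, so our terminal-wealth model is a counterpart of theirs and does not contain it. Capponi, \'Olafsson and Zariphopoulou (2022) study the frequency of interaction in a dynamic mean-variance problem with a specified model for the client's risk aversion. Wang and Wong (2026) infer a scalar risk aversion from noisy scores. In these papers the form of the criterion is known.

A second group of papers elicits nonparametric preferences with designed questions. Cheng, Coache and Jaimungal (2023) prove identifiability and convergence rates for spectral risk measures when binary answers are free of error. Chen and Liu (2026) estimate a utility function from discrete choices with response errors. Our robo-advisor designs no lotteries. It sees only what the investor would do at her actual wealth, on the actual date, in the prevailing market.

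Our problem is also a statistical version of the inverse Merton problem. Dybvig and Rogers (1997) recover preferences from one exactly observed optimal path. Cox, Hobson and Ob\l\'oj (2014), following Black (1988), characterize the policies that come from a utility function by a differential equation. Cao, Wu and Xu (2024) prove identifiability from a fully disclosed policy, and propose a parametric likelihood method for robo-advising. Angoshtari and Zariphopoulou (2026) show that recovering the utility from the value function is unstable in complete markets whose pricing kernel has a density. Theorem~\ref{thm:recover} is a statistical form of such instability. To our knowledge, no minimax rate was known for the loss from investing on the basis of finitely many noisy choices along one path, even in the Black--Scholes market.

We borrow several tools. Aggregation over a net, and its polylogarithmic regret for analytic classes, appear in Vovk (2006) and rest on the entropy bounds of Kolmogorov and Tikhomirov (1959). Our weight update is the fixed-share rule of Herbster and Warmuth (1998). Asking at random times is standard in label-efficient prediction (Cesa-Bianchi, Lugosi and Stoltz, 2005). We prove analyticity with the parameter argument of Angenent (1990). The lower bound uses the infinite product of Ingham (1934) to build a fast decreasing polynomial in the sense of Ivanov and Totik (1990). Entropy alone does not give this bound. Classes of analytic functions with the same entropy can be estimated from a complete sample with squared error of order $(\log n)/n$ (Golubev, Levit and Tsybakov, 1996). Baby and Wang (2019) discuss a gap between forecasting and smoothing for a different function class.

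\section{Model}\label{sec:model}

The horizon $T$ is fixed. We write $t$ for calendar time and $\tau=T-t$ for the time remaining.

\subsection{System States}

The state $s_t$ is an irreducible continuous-time Markov chain on a finite set $\cS$, with generator $Q=(q_{ss'})$. In state $s$, the interest rate is $r_s$ and the Sharpe ratio of the efficient frontier is $\lambda_s>0$. Returns are driven by a Brownian motion $W$ that is independent of the chain. Transitions cannot be hedged and are not affected by investment decisions. The parameters $Q$, $r_s$ and $\lambda_s$ are known.

Several states may share the same asset returns. Such states describe private circumstances of the investor, such as her health, and the robo-advisor need not be able to tell them apart.

\subsection{Robo-advisor Action Set}

Fix an interval $\Theta=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+$. Portfolios on the efficient frontier are indexed by an \emph{exposure} $a\in[0,\bar a]$, where $\bar a\ge1/\theta_-$. Wealth evolves as
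\[
\frac{dX_t}{X_t}=(r_{s_t}+a_t\lambda_{s_t}^2)\,dt+a_t\lambda_{s_t}\,dW_t,\qquad X_0=1,
\]
and we set $Z_t=\log X_t$. The mean-variance criterion $r_s+a\lambda_s^2-\frac\theta2a^2\lambda_s^2$ is maximized by $a=1/\theta$, so a portfolio choice reveals a risk aversion. Besides setting the exposure, the robo-advisor may ask the investor at any time to choose a portfolio.

\subsection{Investor's Behavior and Optimization Criterion}

The investor's criterion is $\E\,U_{s_T}(X_T)$. Let $\cU$ be the set of all $U=(U_s)_{s\in\cS}$ with $U_s\in C^2(0,\infty)$ and
\[
U_s'>0,\qquad -\frac{xU_s''(x)}{U_s'(x)}\in\Theta\quad\text{for all }x>0,\qquad U_s'(1)\le1 .
\]
The last condition only fixes the unit of utility. Let $V^s(\tau,x)$ be the largest expected utility attainable from wealth $x$ in state $s$ when $U$ is known. The investor's \emph{current risk aversion} is
\[
\theta^s(\tau,z):=-\frac{xV^s_{xx}(\tau,x)}{V^s_x(\tau,x)}\bigg|_{x=e^z},
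\qquad\text{and we write}\quad\theta_t:=\theta^{s_t}(T-t,Z_t).
\]
Lemma~\ref{lem:loss} shows that it is well defined and that her optimal exposure is $1/\theta_t$.

\medskip\noindent\textbf{Investor's Choice Model:} At the $i$-th solicitation time $t_i<T$, the investor chooses the exposure $1/\tilde\theta_i$. The value $\tilde\theta_i$ is drawn with fresh randomness from a distribution on $\Theta$ with mean $\theta_{t_i}$. This distribution is unknown, and it may depend on the past of the market, of the state and of the interaction.
\medskip

An \emph{investor} is a utility $U\in\cU$ together with such a rule for mistakes.

\subsection{Robo-Advisor Policy}

For every finite sequence of past choices, a policy specifies the time of the next solicitation and the exposure to hold until then. These are a stopping time and a predictable process for the filtration generated by $W$, the chain and an independent random seed. Our lower bounds allow the policy to use all of this information. Our algorithm sets the exposure from the date, the wealth path and the investor's choices alone.

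Let $M$ be the total number of solicitations. A policy has \emph{budget} $n$ if $\E M\le n$ for every investor. Its loss is
\[
\Loss:=V^{s_0}(T,1)-\E\,U_{s_T}(X_T).
\]
The minimax loss and the minimax regret are
\[
\Loss^*(n):=\inf_{\text{budget }n}\ \sup_{\text{investors}}\Loss,
\qquad
\Reg^*(\kappa):=\inf_{\text{policies}}\ \sup_{\text{investors}}\big(\Loss+\kappa\,\E M\big).
\]
Unless we say otherwise, positive constants $c,C$ depend only on $Q$, $(r_s,\lambda_s)$, $T$, $\Theta$ and $\bar a$. They may change from line to line.

The next lemma expresses the loss as a cumulative mean-variance shortfall.

\begin{lem}\label{lem:loss}
For every $U\in\cU$, the value function is smooth for $\tau>0$, with $\theta^s(\tau,z)\in\Theta$ and $0<xV_x^s(\tau,x)\le Ce^{C|\log x|}$. For every policy,
\begin{equation}\label{eq:loss}
\Loss=\E\int_0^T X_tV_x^{s_t}(T-t,X_t)\,\frac{\lambda_{s_t}^2\theta_t}{2}\Big(a_t-\frac1{\theta_t}\Big)^2dt .
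\end{equation}
\end{lem}

\section{Minimax-Optimal Rewards}\label{sec:main}

\subsection{Algorithm}

The algorithm works with a list of local patterns of behavior. One list serves all investors, states, dates and wealth levels.

\begin{lem}\label{lem:net}
There is $c_0\in(0,1/2]$ with the following property. For every $n\ge3$, there is a set $\cF_n$ of at most $\exp(C\log^2n)$ Lipschitz functions from the box $\mathsf B=[1-c_0,1]\times[-c_0,c_0]$ to $\Theta$ such that, for all $U\in\cU$, $s\in\cS$, $\tau_0\in(0,T]$ and $z_0\in\R$, some $f\in\cF_n$ satisfies
\[
\big|\theta^s(\tau_0\sigma,\,z_0+\sqrt{\tau_0}\,y)-f(\sigma,y)\big|\le\frac1n\qquad\text{for all }(\sigma,y)\in\mathsf B .
\]
\end{lem}

\begin{alg}\label{alg:main}
Input $n\ge3$, and set $\eta=1/(2(\theta_+-\theta_-)^2)$. Solicit the investor at the points of an independent Poisson process with intensity
\[
\rho(t)=\frac{n}{2\sqrt{T(T-t)}} .
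\]
Divide time into episodes, the first of which starts at $0$. In an episode that starts at time $b$:
\begin{enumerate}
\item Start with uniform weights $(w_f)_{f\in\cF_n}$. Let $\sigma_t=\frac{T-t}{T-b}$ and $y_t=\frac{Z_t-Z_b}{\sqrt{T-b}}$.
\item Hold the exposure $a_t=1/\hat\theta_t$, where $\hat\theta_t=\sum_fw_f\,f(\sigma_t,y_t)$.
\item After a solicitation at time $t$ reveals $\tilde\theta$, multiply each $w_f$ by $\exp\{-\eta(f(\sigma_t,y_t)-\tilde\theta)^2\}$ and normalize. Then replace $w_f$ by $(1-\frac1n)w_f+\frac1{n|\cF_n|}$.
\item Start a new episode when $\sigma_t=1-c_0$ or $|y_t|=c_0$.
\end{enumerate}
\end{alg}

The expected number of solicitations is $n$. They become more frequent near the horizon, where finer details of the utility function affect the portfolio. The last operation in Step~3 lets the algorithm recover from changes of state that it does not observe.

\subsection{Sample Complexity and Regret Analysis}

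\begin{thm}\label{thm:upper}
For every $n\ge3$ and every investor, Algorithm~\ref{alg:main} satisfies
\[
\Loss\le C\,\frac{\log^2n}{n}.
\]
\end{thm}

The schedule in Algorithm~\ref{alg:main} ignores both the market and the investor's answers. The next theorem shows that adapting to them can improve only the constant.

\begin{thm}\label{thm:lower}
Fix $\bar\theta$ and $\Delta>0$ with $\bar\theta\pm\Delta\in\Theta$. There are $c>0$ and $n_0$, depending also on $\bar\theta$ and $\Delta$, such that for $n\ge n_0$ every policy with budget $n$ has
\[
\Loss\ge c\,\frac{\log^2n}{n}
\]
for some investor. Her utility can be chosen with relative risk aversion within $n^{-1/3}$ of $\bar\theta$ at all wealth levels and in all states, and her choices with $\tilde\theta_i\in\{\bar\theta-\Delta,\bar\theta+\Delta\}$.
\end{thm}

\begin{cor}\label{cor:regret}
For a fixed market and horizon, as $n\to\infty$ and $\kappa\to0$,
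\[
\Loss^*(n)\asymp\frac{\log^2n}{n},\qquad\Reg^*(\kappa)\asymp\sqrt\kappa\,\log\frac1\kappa .
\]
\end{cor}

Equivalently, order $\epsilon^{-1}\log^2(1/\epsilon)$ solicitations are necessary and sufficient to guarantee a loss of at most $\epsilon$.

The gain over a stand-alone investor can be read from~\eqref{eq:loss}. Suppose that her risk aversion is the constant $\bar\theta$, that she errs by $\pm\Delta$, and that she always holds her latest choice. She then loses a fixed positive amount, however often she reviews her portfolio and even if reviews are free. The robo-advisor's regret tends to zero with $\kappa$, although it does not know the form of her utility.

The bound on $|\cF_n|$ is quasi-polynomial in $n$. A polynomial-time method is available at the price of one more logarithm.

\begin{prop}\label{prop:poly}
There is a policy with the schedule and episodes of Algorithm~\ref{alg:main} that satisfies $\Loss\le C(\log n)^3/n$ for every investor. Each update of this policy, and each evaluation of its exposure, takes a number of arithmetic operations polynomial in $\log n$ and in the number of solicitations so far.
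\end{prop}

\subsection{Learning the Utility Function}

One might expect a robo-advisor that invests this well to have an accurate estimate of the investor's utility. The following result shows that it cannot have one in general.

\begin{thm}\label{thm:recover}
Fix $t_0<T$ and $0<x_1<x_2$. There is $c>0$, depending also on these numbers, such that the following holds for all large $n$. Take any policy with budget $n$, and any estimator $\hat G\in C[x_1,x_2]$ based on what is observed up to time $t_0$. Then there is an investor with a state-independent utility $U$ for whom
\[
\Prob\bigg(\sup_{x_1\le x\le x_2}\Big|\hat G(x)-\log\frac{U'(x)}{U'(x_1)}\Big|\ge\frac{c}{\log^2n}\bigg)\ge\frac13 .
\]
\end{thm}

Theorems~\ref{thm:upper} and~\ref{thm:recover} both follow from Lemma~\ref{lem:net}. There are few distinguishable patterns of behavior, so the right pattern is learned quickly. For the same reason, many different utility functions share each pattern.

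\section{Concluding Remarks and Future Developments}\label{sec:end}

We have found the minimax order of the tradeoff between solicitations and investment performance, for investors with bounded relative risk aversion in a regime-switching market. Noisy portfolio choices along one wealth path are enough to serve such investors at nearly the parametric rate, and the remaining logarithmic factor is unavoidable.

Our results hold for a fixed market and horizon. We have not tracked how the constants depend on $T$ or on the number of states, and we do not claim that they are small for calibrated parameters. We also do not know whether a polynomial-time policy attains the exact rate. Binding portfolio constraints and intermediate consumption are natural next steps. Either can destroy the analyticity used here, and may lead to a different rate.

\appendix
\section*{Appendix}
\section{Proofs}

We write $C^\alpha$ and $C^{2+\alpha}$ for the usual parabolic H\"older spaces of bounded functions on a strip. We use two standard facts about equations whose leading coefficient $A$ is bounded above and away from zero.

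\begin{itemize}
\item[(P1)] \emph{Schauder estimates.} If $A,B,F\in C^\alpha$, the Cauchy problem for $u_\tau=Au_{zz}+Bu_z+F$ with $C^{2+\alpha}$ data has a unique solution in $C^{2+\alpha}$, with norm controlled by those of $F$ and the data. The corresponding interior estimate needs only a bound on $|u|$ in place of the data (Ladyzhenskaya et al., 1968, Ch.~IV, \S\S5 and 10). By iteration, the same holds for systems coupled through terms of order zero.
\item[(P2)] \emph{Nash estimates.} If $B,F$ are bounded, then bounded solutions of $u_\tau=(Au_z)_z+Bu_z+F$ satisfy an interior $C^\alpha$ estimate for some $\alpha\in(0,1)$. It holds up to the initial time for Lipschitz data (ibid., Ch.~III, \S10). If also $A\in C^\alpha$, there is an interior $C^\alpha$ estimate for $u_z$ (Lieberman, 1996, Ch.~IV).
\end{itemize}

\subsection{The Value Function}

Put $D_s(\theta)=\lambda_s^2/(2\theta^2)$ and $H_s(\theta)=(\theta-1)(r_s+\lambda_s^2/(2\theta))$. We will obtain $m^s(\tau,z)=-\log V^s_x(\tau,e^z)$ as a solution of
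\begin{equation}\label{eq:m}
m^s_\tau=D_s(m^s_z)\,m^s_{zz}+H_s(m^s_z)-\sum_{s'}q_{ss'}e^{m^s-m^{s'}},\qquad m^s(0,z)=-\log U_s'(e^z).
\end{equation}
For a solution, write $\theta=m_z$. Given a scale $\ell>0$, use the variables $\sigma=\tau/\ell^2$ and $y=z/\ell$, and put $\gamma^{ss'}=\ell^2q_{ss'}e^{m^s-m^{s'}}$ for $s'\ne s$. Then $m_y=\ell\theta$ and
\begin{align}
\theta^s_\sigma&=\big(D_s(\theta^s)\theta^s_y\big)_y+\ell H_s'(\theta^s)\theta^s_y+\sum_{s'\ne s}\gamma^{ss'}(\theta^{s'}-\theta^s),\label{eq:theta}\\
m^s_\sigma&=\ell D_s(\theta^s)\theta^s_y+\ell^2\big(H_s(\theta^s)-q_{ss}\big)-\sum_{s'\ne s}\gamma^{ss'}.\label{eq:mscaled}
\end{align}

\begin{lem}\label{lem:pde}
For every $U\in\cU$, system~\eqref{eq:m} has a solution that is continuous on $[0,2T]\times\R$, is smooth for $\tau>0$, and satisfies $\theta^s\in\Theta$ and
\begin{equation}\label{eq:fk}
e^{-C\sqrt\tau}\le\frac{e^{-m^s(\tau,z)}}{\sum_{s'}(e^{\tau Q})_{ss'}U'_{s'}(e^z)}\le e^{C\sqrt\tau}.
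\end{equation}
For $0<\ell\le\sqrt T$, the functions $\theta$ and $\gamma$, and every $(\sigma,y)$-derivative of positive order of $\theta$, $\gamma$ and $m$, are bounded on $[\frac12,2]\times\R$, uniformly in $U$ and $\ell$.
\end{lem}

\begin{proof}
\emph{Step 1: regular data.} Suppose first that each $m^s(0,\cdot)$ is smooth and has slope $\theta_-$ outside a compact set. By (P1) and the contraction principle, there is a local solution with $m-\theta_-z\in C^{2+\alpha}$. It is smooth for $\tau>0$, and it continues as long as this norm stays bounded and $m_z$ stays away from zero. System~\eqref{eq:theta} has nonnegative coupling coefficients, and every constant common to all states solves it. The maximum principle therefore gives $\theta^s\in\Theta$.

The functions $p^s=e^{-m^s}$ satisfy
\[
p^s_\tau=D_s(\theta^s)\,p^s_{zz}-\big(\tfrac12\lambda_s^2+H_s(\theta^s)\big)p^s+(Qp)^s .
\]
By the Feynman--Kac formula, $p^s(\tau,z)=\E[e^{O(\tau)}U'_{s_\tau}(e^{z+\zeta})]$. Here the chain starts from $s$ and, conditionally on the chain, $\zeta$ is the terminal value of a continuous martingale that starts at $0$ and has quadratic variation at most $C\tau$. The function $z\mapsto\log U'_{s'}(e^z)$ is $\theta_+$-Lipschitz, and the conditional expectations of $e^{\pm\theta_+|\zeta|}$ are $e^{O(\sqrt\tau)}$. This proves~\eqref{eq:fk}.

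It follows that $m-\theta_-z$ and the differences $m^s-m^{s'}$ are bounded for $\tau\le2T$, by constants that depend on the data. Apply (P2) to~\eqref{eq:theta} with $\ell=1$ to bound $\theta$ in $C^\alpha$. Next, $m_y$ is bounded, and by~\eqref{eq:mscaled} the function $m_\sigma$ is a bounded function plus the $y$-derivative of the bounded function $-\ell\lambda_s^2/(2\theta^s)$. Mollifying in $y$ at scale $|\sigma-\sigma'|^{1/2}$ gives
\begin{equation}\label{eq:mholder}
|m(\sigma,y)-m(\sigma',y)|\le C|\sigma-\sigma'|^{1/2}.
\end{equation}
Hence $\gamma$ is also bounded in $C^\alpha$. Now (P1), applied to~\eqref{eq:m}, bounds the $C^{2+\alpha}$ norm, so the solution exists on $[0,2T]$.

\emph{Step 2: uniform estimates.} For $0<\tau\le2T$ we have $(e^{\tau Q})_{ss''}\asymp\tau^{d(s,s'')}$, where $d$ is the distance in the transition graph. If $q_{ss'}>0$, then $d(s,s'')\le1+d(s',s'')$, and so $(e^{\tau Q})_{ss''}\ge c\tau(e^{\tau Q})_{s's''}$. By~\eqref{eq:fk}, $q_{ss'}p^{s'}/p^s\le C/\tau$. Thus $\gamma\le C$ for $\sigma\in[\frac14,2]$, uniformly in the data and in $\ell\le\sqrt T$.

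We now use interior estimates on a decreasing sequence of strips containing $[\frac12,2]\times\R$. The first part of (P2) bounds $\theta$ in $C^\alpha$. The argument for~\eqref{eq:mholder} applies with a uniform constant and bounds $\gamma$ in $C^\alpha$. The second part of (P2) bounds $\theta_y$ in $C^\alpha$, and then (P1) bounds $\theta$ in $C^{2+\alpha}$. The first derivatives of $m$ and $\gamma$ are smooth functions of $(\theta,\theta_y,\gamma,\ell)$, by~\eqref{eq:mscaled} and $m_y=\ell\theta$. Differentiating the equations and applying (P1) repeatedly bounds all higher derivatives.

\emph{Step 3: general data.} Approximate $m(0,\cdot)$ locally uniformly by regular data with slopes in $\Theta$. By~\eqref{eq:fk} and Step~2, a subsequence of the solutions converges locally in $\{\tau>0\}$, together with all derivatives. The bounds pass to the limit, and~\eqref{eq:fk} gives continuity at $\tau=0$.
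\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Take $m$ from Lemma~\ref{lem:pde}, and define
\[
V^s(\tau,x)=\int_0^{\log x}e^{z-m^s(\tau,z)}\,dz+V^s(\tau,1).
\]
Here $V(\cdot,1)$ is the solution, with initial value $U(1)$, of the linear ordinary differential equation obtained by imposing
\begin{equation}\label{eq:hjb}
V^s_\tau=xV^s_x\Big(r_s+\frac{\lambda_s^2}{2\theta^s}\Big)+(QV)^s
\end{equation}
at $x=1$. The $z$-derivative of~\eqref{eq:hjb} is~\eqref{eq:m} multiplied by $-e^{z-m^s}$, so~\eqref{eq:hjb} holds for all $x$. We have $V(0,\cdot)=U$ and $-xV_{xx}/V_x=m_z=\theta$. The bound on $xV_x$ follows from~\eqref{eq:fk} and $U_s'(1)\le1$.

By It\^o's formula and~\eqref{eq:hjb}, the drift of $V^{s_t}(T-t,X_t)$ is
\[
X_tV_x\Big(a_t\lambda^2-\frac{\theta_t}{2}a_t^2\lambda^2-\frac{\lambda^2}{2\theta_t}\Big)=-X_tV_x\,\frac{\lambda^2\theta_t}2\Big(a_t-\frac1{\theta_t}\Big)^2 .
\]
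Exposures are bounded, so $\sup_t|Z_t|$ has all exponential moments. We may therefore take expectations and let $t\uparrow T$, which gives~\eqref{eq:loss} from any starting point. The feedback $a=1/\theta$ is admissible, since it lies in $[0,\bar a]$ and is Lipschitz in $z$, locally uniformly in $\tau>0$. It makes the integral vanish, so $V$ is the value function.
\end{proof}

This verification applies to any classical solution of~\eqref{eq:m} with linear growth and $m_z\in\Theta$. Every such solution therefore equals $-\log V_x$.

\subsection{Local Patterns of Behavior}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Take $\ell=\sqrt{\tau_0}$, and translate $y$ so that $z_0$ corresponds to $y=0$. Consider the vector
\[
Y=\big((\theta^s)_s,\ (\theta^s_y)_s,\ (\gamma^{ss'})_{s\ne s'},\ \ell\big).
\]

\emph{Step 1: analyticity.} We claim that $Y$ extends holomorphically to the polydisc $|\sigma-1|<c_1$, $|y|<c_1$, with $|Y|\le C$ and $\operatorname{Re}\theta^s\ge\theta_-/2$. The constants do not depend on $U$, $\tau_0$ or $z_0$.

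Write~\eqref{eq:theta}--\eqref{eq:mscaled} as $\partial_\sigma(\theta,m)=\mathcal G(\theta,m)$. For a small $\varepsilon\le\frac12$ to be fixed, work on the strip $[1-\varepsilon,1]\times\R$. Let $\mathbb X$ be the Banach space of complex pairs $u=(u_1,u_2)$ that vanish at $\sigma=1-\varepsilon$ and have $u_1\in C^{2+\alpha}$ and $u_2,\partial_\sigma u_2\in C^\alpha$. For complex $\mu,\nu$, define
\[
\Psi(u,\mu,\nu)=\partial_\sigma(\theta+u_1,m+u_2)-\mu\,\mathcal G(\theta+u_1,m+u_2)-\nu\big(\partial_y(\theta+u_1),\ \ell(\theta+u_1)\big).
\]
The function $m+u_2$ enters $\mathcal G$ only through $\gamma^{ss'}e^{u_2^s-u_2^{s'}}$. By Lemma~\ref{lem:pde}, $\Psi$ is thus a holomorphic map into $C^\alpha\times C^\alpha$, uniformly bounded on a ball of fixed radius around $(0,1,0)$. It vanishes at that point.

Its derivative in $u$ at that point is the sum of the operator
\[
u\mapsto\big(\partial_\sigma u_1-D(\theta)\partial_y^2u_1,\ \partial_\sigma u_2\big)
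\]
and of terms in $u_1$, $\partial_yu_1$ and $u_2$ whose coefficients are bounded in $C^\alpha$. By (P1), the displayed operator has an inverse bounded independently of $\varepsilon$. Because $u$ vanishes at the initial time, interpolation gives
\[
\|u_1\|_{C^\alpha}+\|\partial_yu_1\|_{C^\alpha}+\|u_2\|_{C^\alpha}\le C\varepsilon^c\|u\|_{\mathbb X}.
\]
Fix $\varepsilon$ so small that the whole derivative has a uniformly bounded inverse. Cauchy's estimates bound the second derivatives of $\Psi$. The implicit function theorem then gives a bounded holomorphic solution $u(\mu,\nu)$ of $\Psi=0$ on a polydisc of uniform radius around $(1,0)$. It is the only solution in a ball of uniform radius in $\mathbb X$.

For real $(\mu,\nu)$, let $\sigma'=1-\varepsilon+\mu(\sigma-1+\varepsilon)$ and $y'=y+\nu(\sigma-1+\varepsilon)$. By the chain rule, the difference $(\theta,m)(\sigma',y')-(\theta,m)(\sigma,y)$ solves $\Psi=0$. By Lemma~\ref{lem:pde}, its norm in $\mathbb X$ is at most $C(|\mu-1|+|\nu|)$. It therefore equals $u(\mu,\nu)$ for real parameters in a uniform neighborhood of $(1,0)$. At $(\sigma,y)=(1,0)$ we have $(\sigma',y')=(1+(\mu-1)\varepsilon,\nu\varepsilon)$. Evaluating $u_1$, $\partial_yu_1$ and $u_2$ there proves the claim, after shrinking $c_1$.

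\emph{Step 2: $Y$ is determined stably by its values on $y=0$.} Solve~\eqref{eq:theta} for $\theta_{yy}$, and use $\gamma^{ss'}_y=\ell(\theta^s-\theta^{s'})\gamma^{ss'}$ and $\ell_y=0$. This gives a system
\[
Y_y=A(Y)+B(Y)Y_\sigma ,
\]
where $A$ and $B$ are fixed rational functions, holomorphic on $\{\operatorname{Re}\theta^s>0\text{ for all }s\}$. By the identity theorem, the system holds on the polydisc.

Let $g=Y-\tilde Y$ be the difference of the vectors that come from two triples $(U,\tau_0,z_0)$. On the polydisc of radius $c_1/2$ it satisfies $g_y=A_1g+B_1g_\sigma$, with holomorphic coefficients bounded by $C$. Thus $g=g(\cdot,0)+\mathcal Tg$, where $\mathcal Tg=\int_0^y(A_1g+B_1g_\sigma)\,dy'$. We iterate as in the proof of the Cauchy--Kovalevskaya theorem. Applying Cauchy's estimate $j$ times, and shrinking the $\sigma$-disc by $c_1/(4j)$ each time, gives
\[
\sup_{|\sigma-1|\le c_1/4}|\mathcal T^jf(\sigma,y)|\le\frac{(Cj)^j|y|^j}{j!}\sup|f|\le(Ce|y|)^j\sup|f|
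\]
for every bounded holomorphic $f$ on that polydisc. Choose $c_0\le\min(c_1/4,1/2)$ with $Cec_0\le\frac12$. Then $g=\sum_{j\ge0}\mathcal T^jg(\cdot,0)$ on $\mathsf B$, and
\begin{equation}\label{eq:side}
\sup_{\mathsf B}|g|\le2\sup_{|\sigma-1|\le c_1/2}|g(\sigma,0)| .
\end{equation}

\emph{Step 3: counting.} The Taylor coefficients of $Y(\cdot,0)$ in the variable $(\sigma-1)/c_1$ are bounded by $C$. Classify the triples $(U,\tau_0,z_0)$ by rounding the first $C\log n$ coefficients to a grid of mesh $c/n$. There are at most $\exp(C\log^2n)$ classes. Within a class, the right side of~\eqref{eq:side} is at most $1/n$. Choose one representative of each nonempty class, and let $\cF_n$ consist of the restrictions to $\mathsf B$ of their components $\theta^s$.
\end{proof}

\subsection{Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Between solicitations within an episode, the exposure is a Lipschitz function of $(t,Z_t)$, so wealth is well defined. Since $Z$ has bounded drift and volatility, episodes do not accumulate before $T$. We use the filtration generated by $W$, the chain, the Poisson process and the choices.

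Consider an episode $[b,b']$, and write $\E_b$ for the expectation given the past at $b$. For each $s$, let $f^s\in\cF_n$ be the first function that satisfies Lemma~\ref{lem:net} with $\tau_0=T-b$ and $z_0=Z_b$. For a solicitation $i$ in the episode, put $f_i=f^{s_{t_i}}(\sigma_{t_i},y_{t_i})$, so that $|f_i-\theta_{t_i}|\le1/n$. Let $\hat\theta_i$ be the estimate just before the update. Let $J$ and $M'$ be the numbers of state transitions and of solicitations after $b$. Then $\E_bJ\le C$ and $\E_bM'\le n$.

By the choice of $\eta$, the function $x\mapsto e^{-\eta(x-\tilde\theta_i)^2}$ is concave on $\Theta$. Hence
\[
e^{-\eta(\hat\theta_i-\tilde\theta_i)^2}\ge\sum_fw_f\,e^{-\eta(f(\sigma_{t_i},y_{t_i})-\tilde\theta_i)^2}.
\]
Multiply these inequalities over the episode. The product on the right is an average of $\exp(-\eta\cdot\text{total squared error})$ over sequences in $\cF_n$. In this average, the sequence starts uniformly and is redrawn uniformly with probability $1/n$ at each step. The sequence $(f^{s_{t_i}})_i$ has probability at least $(n|\cF_n|)^{-(J+1)}(1-1/n)^{M'}$. Keeping only its term, we obtain
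\begin{equation}\label{eq:share}
\sum_i\Big[(\hat\theta_i-\tilde\theta_i)^2-(f_i-\tilde\theta_i)^2\Big]\le\frac1\eta\Big[(J+1)\log(n|\cF_n|)+\frac{2M'}n\Big].
\end{equation}
Since $\tilde\theta_i$ has conditional mean $\theta_{t_i}$, the $i$-th summand has conditional mean $(\hat\theta_i-\theta_{t_i})^2-(f_i-\theta_{t_i})^2$. It follows that $\E_b\sum_i(\hat\theta_i-\theta_{t_i})^2\le C\log^2n$. By the compensation formula, the left side equals $\E_b\int_b^{b'}\rho(t)(\hat\theta_t-\theta_t)^2dt$. As $\rho$ is increasing,
\begin{equation}\label{eq:episode}
\E_b\int_b^{b'}(\hat\theta_t-\theta_t)^2dt\le C\,\frac{\log^2n}n\sqrt{T-b}.
\end{equation}

By Doob's inequality, $b'-b\ge c(T-b)$ with conditional probability at least $\frac12$. Therefore $\sqrt{T-b}\le C\,\E_b\int_b^{b'}(T-t)^{-1/2}dt$. Within the episode we also have $|Z_t-Z_b|\le\sqrt T$ and $|a_t-1/\theta_t|\le C|\hat\theta_t-\theta_t|$. Combining these facts with Lemma~\ref{lem:loss} and~\eqref{eq:episode} gives
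\[
\Loss\le C\,\frac{\log^2n}n\,\E\sum_{\text{episodes}}e^{C|Z_b|}\sqrt{T-b}
\le C\,\frac{\log^2n}n\,\E\int_0^T\frac{e^{C|Z_t|}}{\sqrt{T-t}}\,dt\le C\,\frac{\log^2n}n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
By Step~1 in the proof of Lemma~\ref{lem:net}, each $\theta^s$ is within $1/n$ on $\mathsf B$ of its Taylor polynomial of degree $O(\log n)$ in the variables $((\sigma-1)/c_0,\,y/c_0)$. There are $d=O(\log^2n)$ monomials, each bounded by $1$, and the coefficient vector has Euclidean norm at most $C$. On any $k$ observations, the ridge-type forecaster of Vovk (2001) has total squared error at most that of any coefficient vector $w$, plus $|w|^2+\theta_+^2d\log(1+k)$. Clipping its forecasts to $\Theta$ preserves this bound.

As in Hazan and Seshadhri (2009), start a new clipped copy of this forecaster at the $j$-th solicitation of the episode, for each $j\ge1$. Use these copies in place of $\cF_n$, with prior weights $1/(j(j+1))$ in place of the uniform weights in Steps~1 and~3. Copies that have not started forecast $\theta_-$ and can be pooled. The computation is therefore polynomial.

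In~\eqref{eq:share}, compare with the sequence that switches to a new copy at the first solicitation after each transition. Let $f_i$ now be the value of the Taylor polynomial for the current state. The right side of~\eqref{eq:share} becomes $C(J+1)\log^2n\,\log(2+M')+CM'/n$. Given the past at $b$, the variables $J$ and $M'$ are independent, so its conditional mean is at most $C\log^3n$. The rest of the proof is unchanged.
\end{proof}

\subsection{The Lower Bound}

In this subsection, constants may also depend on $\bar\theta$ and $\Delta$. Since $Q$ is irreducible, the matrix $Q-\operatorname{diag}(H_s(\bar\theta))$ has a positive eigenvector $\beta$. Let $\nu_0$ be its eigenvalue, and scale it so that $\max_s\beta_s=\frac12$. Then
\[
\bar m^s(\tau,z)=\bar\theta z-\nu_0\tau-\log\beta_s
\]
solves the differential equation in~\eqref{eq:m}. The linearization at $\bar m$ is $\varphi_\tau=\cL\varphi$, where
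\[
(\cL\varphi)^s=D_s(\bar\theta)\varphi^s_{zz}+H'_s(\bar\theta)\varphi^s_z+\sum_{s'\ne s}q_{ss'}\frac{\beta_{s'}}{\beta_s}(\varphi^{s'}-\varphi^s).
\]

Let $g:\R\to\R^\cS$ have small $C^3$ norm. The data $\bar m(0,\cdot)+g$ define a utility in $\cU$. The nonlinear remainder in the equation for $m-\bar m$ is a smooth map from a ball of $C^{2+\alpha}$ to $C^\alpha$, and it vanishes to second order at $0$. By (P1) and the contraction principle, there is a solution with $m-\bar m=e^{\tau\cL}g+O(\|g\|_{C^3}^2)$ in $C^{2+\alpha}([0,T]\times\R)$. By the remark after the proof of Lemma~\ref{lem:loss}, this solution is $-\log V_x$. Thus, uniformly on $[0,T]\times\R$,
\begin{equation}\label{eq:expand}
\theta=\bar\theta+\partial_ze^{\tau\cL}g+O(\|g\|_{C^3}^2),\qquad xV_x\ge c\,e^{-C|z|}.
\end{equation}

For complex $\mu$, Gronwall's inequality shows that every solution of $\cL\psi=\mu\psi$ satisfies
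\begin{equation}\label{eq:gronwall}
\Lambda|\psi(z)|+|\psi'(z)|\le e^{C\Lambda|z|}\big(\Lambda|\psi(0)|+|\psi'(0)|\big),\qquad\Lambda=\sqrt{1+|\mu|}.
\end{equation}
Fix a large integer $N$. For $k=0,\dots,N$, the real solutions of $\cL\psi=-k\psi$ form a translation-invariant space of dimension $2|\cS|$. Let $(\psi_{kj})_j$ be the basis whose data $(\psi(0),\psi'(0))$ are the unit vectors. For a real vector $\xi=(\xi_{kj})$, define
\[
\varphi_\xi(\tau,z)=\sum_{k,j}\xi_{kj}\,e^{-k\tau}\psi_{kj}(z),
\]
which solves $\varphi_\tau=\cL\varphi$.

The next lemma is the main step. It gives a perturbation of risk aversion that equals $1$ at a prescribed point, and decays into the past on the time scale $N^{-2}$. Its coefficients are only exponentially large in $N$.

\begin{lem}\label{lem:needle}
For every $K\ge1$ there is $C_K$ such that the following holds for all large $N$, all $\tau_*\in[0,T]$ and all $|z_*|\le K$. There is a vector $v$ with $|v|_1\le e^{C_KN}$ for which $f=\partial_z\varphi_v$ satisfies, in every state $s$,
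\[
f^s(\tau_*,z_*)=1,\qquad|f^s(\tau_*+h,z_*+y)|\le\frac{C_K}{1+N^2h}
\]
whenever $0\le h\le T$, $|y|\le2K$ and $N^2y^2\le K(1+N^2h)^{17/16}$.
\end{lem}

\begin{proof}
\emph{Step 1: a fast decreasing polynomial.} Let $b_j$ be proportional to $j^{-4/3}$, with $\sum_{j\ge1}b_j=1$, and let
\[
E(\zeta)=\prod_{j\ge1}\frac{\sin b_j\zeta}{b_j\zeta}.
\]
This is the characteristic function of a random variable supported in $[-1,1]$. We have $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}\min(1,1/|\zeta|)$, and at least $c|\zeta|^{3/4}-1$ indices satisfy $b_j|\zeta|\ge e$. Hence $|E(\zeta)|\le C\exp(|\operatorname{Im}\zeta|-c|\zeta|^{3/4})$.

Put $G(\zeta)=\sum_{j\in\mathbb Z}E(N(\zeta+2\pi j))$. By Poisson summation, $G$ is an even real trigonometric polynomial of degree at most $N$. Also $G(0)\to1$ as $N\to\infty$, and
\begin{equation}\label{eq:G}
|G(\zeta)|\le C\exp\big(N|\operatorname{Im}\zeta|-c(N|\operatorname{Re}\zeta|)^{3/4}\big)\qquad\text{for }|\operatorname{Re}\zeta|\le\pi .
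\end{equation}
Write $G(\zeta)/G(0)=P(\cos^2(\zeta/2))$, where $P(x)=\sum_{k=0}^Np_kx^k$. By~\eqref{eq:G}, $|P|\le e^{CN}$ on the unit circle, so $\sum_k|p_k|\le e^{CN}$. Define $F(h)=P(e^{-h})$, and note that $F(0)=1$.

For $h\in[0,T]$, let $u=(1+N^2h)^{1/2}$ and $\varrho=u^{3/2}/N^2$. We claim that
\begin{equation}\label{eq:F}
|F(h')|\le Ce^{-cu^{3/4}}\qquad\text{for complex }h'\text{ with }|h'-h|\le\varrho .
\end{equation}
The function $\zeta_*(x)=2\arcsin\big(x\sqrt{(1-e^{-x^2})/x^2}\big)$ is holomorphic near $[0,\sqrt T]$ and satisfies $\cos^2(\zeta_*(x)/2)=e^{-x^2}$. On that interval, $cx\le\zeta_*(x)\le\pi-c$. One of the square roots of $h'$ satisfies
\[
|\sqrt{h'}-\sqrt h|\le\min\big(\sqrt\varrho,\ \varrho/\sqrt h\big)\le2u^{1/2}/N,
\]
and the last quantity tends to $0$ uniformly in $h$. For $\zeta=\zeta_*(\sqrt{h'})$ we therefore have $|\operatorname{Re}\zeta|\le\pi$, $N|\operatorname{Im}\zeta|\le Cu^{1/2}$ and $N|\operatorname{Re}\zeta|\ge cu-Cu^{1/2}$. Since $F(h')=G(\zeta)/G(0)$, inequality~\eqref{eq:G} gives~\eqref{eq:F}.

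\emph{Step 2: extension in wealth.} Let $\Phi(y;\mu)$ solve $\cL\Phi=\mu\Phi$ with $\Phi(0;\mu)=0$ and $\Phi_y(0;\mu)=(1,\dots,1)$. By translation invariance, there is a vector $v$ such that
\[
\varphi_v(\tau_*+h,z_*+y)=\sum_{k=0}^Np_k\,e^{-kh}\,\Phi(y;-k).
\]
By~\eqref{eq:gronwall}, $|v|_1\le e^{C_KN}$. Moreover $f^s(\tau_*,z_*)=F(0)=1$.

The function $\Phi_y(y;\mu)=\sum_{j\ge0}\phi_j(y)\mu^j$ is entire in $\mu$. For $j\ge1$ and $y\ne0$, apply Cauchy's estimate on the circle $|\mu|=j^2/y^2$, together with~\eqref{eq:gronwall}. This gives
\[
|\phi_j(y)|\le Ce^{C|y|}\frac{(Cy^2)^j}{(j!)^2},
\]
which also holds for $j=0$ and for $y=0$. By~\eqref{eq:F}, $|F^{(j)}(h)|\le Cj!\,\varrho^{-j}e^{-cu^{3/4}}$. Hence
\[
|f(\tau_*+h,z_*+y)|=\Big|\sum_{j\ge0}\phi_j(y)F^{(j)}(h)\Big|\le C\exp\Big(C|y|+\frac{Cy^2}{\varrho}-cu^{3/4}\Big).
\]
The assumption on $y$ reads $y^2/\varrho\le Ku^{5/8}$. Since $\frac58<\frac34$, the right side is at most $C_Ku^{-2}$.
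\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: a reference path.} Let $\bar Z$ be log wealth under the constant exposure $1/\bar\theta$. We fix $K$ so large that, for every $t$ and $N$, the following event has probability at least $0.9$:
\begin{equation}\label{eq:path}
\sup_{[0,T]}|\bar Z|\le K,\qquad N^2(\bar Z_{t-h}-\bar Z_t)^2\le K(1+N^2h)^{17/16}\quad\text{for all }h\in[0,t].
\end{equation}
To see that this is possible, condition on the chain. The process $h\mapsto\bar Z_{t-h}-\bar Z_t$ then has independent Gaussian increments, with bounded drift and variance rate. By Doob's inequality, the second condition fails in the range $2^i\le1+N^2h<2^{i+1}$ with probability at most $C2^{-i/16}/K$, and we sum over $i\ge0$. From now on, constants may depend on $K$.

\emph{Step 2: the family of investors.} Let $\chi$ be a smooth function that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. With $R=C_1\sqrt N$, put $g_\xi(z)=\chi(z/R)\,\varphi_\xi(0,z)$. By~\eqref{eq:gronwall}, $\|g_\xi\|_{C^3}\le e^{CN}|\xi|_1$, where $C$ depends on $C_1$.

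The operator $\cL$ generates a Markov chain together with a Brownian motion whose bounded drift and variance depend on that chain. Its semigroup commutes with $\partial_z$ and, by It\^o's formula, maps $\varphi_\xi(0,\cdot)$ to $\varphi_\xi(\tau,\cdot)$. The derivative of $g_\xi-\varphi_\xi(0,\cdot)$ vanishes on $[-R,R]$ and is bounded by $C|\xi|_1\sqrt N e^{C\sqrt N|z|}$. The Cauchy--Schwarz inequality and Gaussian tail bounds give, for large $N$,
\[
\big|\partial_ze^{\tau\cL}g_\xi-\partial_z\varphi_\xi\big|\le|\xi|_1\,e^{CN-cC_1^2N}\qquad\text{for }\tau\le T,\ |z|\le K+1,
\]
where $C$ and $c$ do not depend on $C_1$. Fix $C_1$ so that this error is at most $e^{-N}$ for every vector $v$ from Lemma~\ref{lem:needle}.

Now take $N=\lfloor c_2\log n\rfloor$. We choose $c_2$ so small that each factor $e^{CN}$ in this proof, even when multiplied by the dimension $2|\cS|(N+1)$, is at most $n^{1/20}$ for large $n$. Let $\Xi$ be the cube $\{|\xi|_\infty\le n^{-2/5}\}$. For $\xi\in\Xi$ we have $\|g_\xi\|_{C^3}\le n^{-1/3}$.

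Investor $\xi$ has the utility defined by the data $\bar m(0,\cdot)+g_\xi$. Write $\theta_\xi$ for her current risk aversion and $\Prob_\xi$ for the resulting law. Her choices take the values $\bar\theta\pm\Delta$, with the probabilities that give the correct mean. By~\eqref{eq:expand}, these probabilities tend to $\frac12$ uniformly.

\emph{Step 3: typical dates.} Fix a policy with budget $n$. We may assume that its loss is at most $n^{-2/3}$ for every $\xi\in\Xi$, since otherwise the theorem holds for large $n$. Let $T'$ be the first time at which $|Z-\bar Z|>n^{-1/4}$ or $|\bar Z|>K$, capped at $T$. By~\eqref{eq:loss} and~\eqref{eq:expand},
\[
\E_\xi\int_0^{T'}(a_t-1/\bar\theta)^2dt\le Cn^{-2/3}.
\]
Doob's inequality gives $\E_\xi\sup_{t\le T'}|Z_t-\bar Z_t|^2\le Cn^{-2/3}$. So $|Z-\bar Z|$ reaches $n^{-1/4}$ by time $T'$ with probability at most $Cn^{-1/6}$.

Let $A=20/T$. Let $\Gamma_t$ be the event on which~\eqref{eq:path} holds, $\sup_{[0,t]}|Z-\bar Z|\le n^{-1/4}$, and
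\begin{equation}\label{eq:count}
\#\{i:\ t-h\le t_i<t\}\le Anh\qquad\text{for all }h>0 .
\end{equation}
By the Hardy--Littlewood maximal inequality for the counting measure of the solicitation times, the set of $t$ at which~\eqref{eq:count} fails has length at most $2M/(An)$. Its expected length is at most $T/10$. Hence, for large $n$ and every $\xi\in\Xi$,
\begin{equation}\label{eq:good}
\frac1T\int_0^T\Prob_\xi(\Gamma_t)\,dt\ge0.7 .
\end{equation}

\emph{Step 4: two investors who cannot be told apart.} Let $\omega$ denote the entire paths of $W$ and the chain, together with the seed. Its law does not depend on $\xi$. Given $\omega$, each solicitation time, and the wealth and exposure up to that time, are functions of the earlier choices. There are only countably many finite strings of choices, so the stochastic integrals involved can all be defined outside one null set.

Fix $t$, and fix an $\omega$ that satisfies~\eqref{eq:path}. Take $v$ and $f$ from Lemma~\ref{lem:needle}, with $\tau_*=T-t$ and $z_*=\bar Z_t$. Put
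\[
\delta=c_3N/\sqrt n,\qquad\xi'=\xi+\delta v,
\]
where $c_3>0$ is a small constant. Suppose that $\xi$ and $\xi'$ both lie in $\Xi$. We use~\eqref{eq:expand}, Step~2, and the bound $|f_z|\le e^{CN}$ for $|z|\le K+1$. For $t'\le t$ and $|z-\bar Z_{t'}|\le n^{-1/4}$, they give
\begin{align}
(\theta_{\xi'}-\theta_\xi)(T-t',z)&=\delta f(T-t',\bar Z_{t'})+O\big(n^{-2/3}+\delta e^{-N}+\delta e^{CN}n^{-1/4}\big)\notag\\
&=\delta f(T-t',\bar Z_{t'})+o(n^{-1/2}),\label{eq:diff}
\end{align}
uniformly in all the parameters.

Let $d_i$ be the difference $\theta_{\xi'}-\theta_\xi$ at the date, wealth and state of the $i$-th solicitation if $t_i<t$, and let $d_i=0$ otherwise. It is determined by the first $i-1$ choices. On $\Gamma_t$, Lemma~\ref{lem:needle} and~\eqref{eq:diff} apply. Integrating by parts with~\eqref{eq:count}, we get
\[
\sum_id_i^2\le C\delta^2\sum_{t_i<t}\frac1{(1+N^2(t-t_i))^2}+o(1)\le C\delta^2An\int_0^\infty\frac{dh}{(1+N^2h)^2}+o(1)\le C_2c_3^2
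\]
for large $n$, with $C_2$ independent of $c_3$.

Given $\omega$, define a third law $\Prob'$ for the choices made before $t$. It draws the $i$-th choice as investor $\xi'$ would if $\sum_{j\le i}d_j^2\le C_2c_3^2$, and as investor $\xi$ would otherwise. The $i$-th choice contributes at most $Cd_i^2$ to the relative entropy in the first case, and nothing in the second. By the chain rule, the relative entropy of $\Prob_\xi(\cdot\mid\omega)$ with respect to $\Prob'$ is at most $Cc_3^2$. By Pinsker's inequality, we can fix $c_3$ so that their total variation distance is at most $0.1$. Every string of choices in $\Gamma_t$ has the same probability under $\Prob'$ as under $\Prob_{\xi'}(\cdot\mid\omega)$. Therefore
\begin{equation}\label{eq:tv}
\Prob_\xi(\Gamma_t\cap B\mid\omega)\le\Prob_{\xi'}(B\mid\omega)+0.1
\end{equation}
for every event $B$ that is determined by $\omega$ and the choices before $t$.

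\emph{Step 5: averaging.} Define
\[
B_{\xi,t}=\Big\{|Z_t|\le K+1,\ \ \big|a_t-1/\theta^{s_t}_\xi(T-t,Z_t)\big|\ge\frac\delta{4\theta_+^2}\Big\}.
\]
On $\Gamma_t$, formula~\eqref{eq:diff} with $t'=t$ shows that the two risk aversions differ by at least $\delta/2$. The two optimal exposures then differ by at least $\delta/(2\theta_+^2)$. Hence $\Gamma_t\subseteq B_{\xi,t}\cup B_{\xi',t}$, and by~\eqref{eq:tv},
\[
\Prob_\xi(\Gamma_t\mid\omega)\le\Prob_\xi(B_{\xi,t}\mid\omega)+\Prob_{\xi'}(B_{\xi',t}\mid\omega)+0.1 .
\]
Average this over $\xi$ uniform on $\Xi$. The shift $\delta v$ does not depend on $\xi$. The fraction of $\xi$ for which $\xi'\notin\Xi$ is at most $\delta|v|_1n^{2/5}\le c_3Nn^{-1/20}$, which is below $0.1$ for large $n$. Writing $d\xi$ for the uniform probability measure, we obtain
\[
\int_\Xi\Prob_\xi(\Gamma_t\mid\omega)\,d\xi\le2\int_\Xi\Prob_\xi(B_{\xi,t}\mid\omega)\,d\xi+0.2 .
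\]
This inequality no longer involves $v$, and it is trivial when $\omega$ violates~\eqref{eq:path}. Averaging over $\omega$ and $t$, and using~\eqref{eq:good}, gives
\[
\int_\Xi\frac1T\int_0^T\Prob_\xi(B_{\xi,t})\,dt\,d\xi\ge\frac14 .
\]
By~\eqref{eq:loss} and~\eqref{eq:expand}, the loss averaged over $\Xi$ is at least $c\delta^2\ge c(\log n)^2/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
The first statement combines Theorems~\ref{thm:upper} and~\ref{thm:lower}. For the second, let $n=\lceil\kappa^{-1/2}\log(1/\kappa)\rceil$. Both $\kappa n$ and $(\log n)^2/n$ are then of order $\sqrt\kappa\log(1/\kappa)$, and Algorithm~\ref{alg:main} gives the upper bound. Losses are nonnegative, so any policy whose worst-case regret is at most $\kappa n$ has budget $n$. Theorem~\ref{thm:lower} applies to such a policy and gives the lower bound.
\end{proof}

\subsection{Recovery of the Utility Function}

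\begin{proof}[Proof of Theorem~\ref{thm:recover}]
Since exposures are bounded, there is $K$ such that $\sup_t|Z_t|\le K$ with probability at least $0.9$ under every policy. The region $[T-t_0,T]\times[-K,K]$ is covered by a fixed number of the rescaled boxes in Lemma~\ref{lem:net}. Apply that lemma with $n^2$ in place of $n$, to each box and each state. This divides $\cU$ into at most $\exp(C\log^2n)$ classes. Within a class, current risk aversions differ by at most $2n^{-2}$ on the region.

Choose an integer $k$ of order $\log^2n$ such that $2^k$ exceeds the number of classes. Divide $[\log x_1,\log x_2]$ into $k$ equal cells. For each set of cells, define a state-independent utility with $U'(1)=1$ as follows. As a function of log wealth, its relative risk aversion is $\theta_-$ plus a tent of height $\theta_+-\theta_-$ on each selected cell. Two of these $2^k$ utilities lie in the same class. Their functions $\log(U'(x)/U'(x_1))$ differ by at least $c/k$ at the right end of the first cell on which the two selections differ.

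Let both investors make choices in $\{\theta_-,\theta_+\}$ with the correct mean. Run the policy for both on the same market path and seed, and generate their choices from common uniform variables. As long as the histories agree, $t\le t_0$ and $|Z|\le K$, the next choices differ with probability at most $Cn^{-2}$. Since $\E M\le n$, the histories agree up to $t_0$ with probability at least $0.9-C/n\ge\frac23$. On this event the estimator is the same for both investors, so its error is at least $c/(2k)$ for one of them. For one of the two investors, this happens with probability at least $\frac13$.
\end{proof}

\end{document}
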